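# Segmentations with Moves on the Line: the Threshold for Approximation Schemes Is Twice the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Segmentation with moves, a problem of Gionis and Terzi, asks for the best $k$-segment approximation of a sequence after at most $C$ of its points have been moved. For one-dimensional data, under absolute or squared error, we determine the factor by which an efficient algorithm must exceed $C$ to come arbitrarily close to the optimal error. The factor is two.

For every $\varepsilon>0$ there is a $\delta>0$ such that approximating the error within $1+\delta$ is NP-hard, even with $(2-\varepsilon)C$ moves and $(1+\delta)k$ segments. This bound uses the recent Unique Games Theorem; without it we obtain $4/3$ in place of $2$. Conversely, for every fixed $\varepsilon>0$, a polynomial-time algorithm approximates the error within $1+\varepsilon$ using $(2+\varepsilon)C$ moves and no extra segments.

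## 1 Introduction

A time series is often summarized by cutting it into $k$ segments and replacing each segment by a constant. A few points recorded out of order can spoil such a summary. Gionis and Terzi [5] therefore proposed to allow $C$ rearrangement operations before segmenting. When an operation relocates one point, the resulting problem is SEGMENTATION WITH MOVES.

For scalar data both extremes of the budget are easy. With $C=0$ we have ordinary segmentation, and with unlimited moves we have $k$-median or $k$-means clustering on the line. The intermediate budgets are the difficult ones.

In applications, however, $C$ is only an estimate. An analyst who suspects that a hundred readings were delayed may accept a solution that moves a hundred and fifty, if its error is nearly as small as the best attainable with a hundred. We ask how much of this tolerance an algorithm needs.

For one-dimensional data and both error functions studied in [5], we prove two matching bounds.

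- **Lower bound (Theorem 4.1).** Given the Unique Games Theorem [14], no fixed factor below two in the budget permits a polynomial-time approximation scheme for the error, unless P = NP.
- **Upper bound (Theorem 5.1).** Every fixed factor above two permits such a scheme, with at most $k$ segments.

The lower bound rests on a set of numbers with many optimal clusterings, each of which encodes a label. Finding an optimal clustering is easy, but finding one that needs few moves is hard.

Section 2 reviews earlier results and Section 3 fixes notation. Section 4 proves the lower bound, Section 5 gives the algorithm, and Section 6 lists what remains open.

## 2 Related work

Ordinary segmentation is solved by dynamic programming [1], as is clustering on the line (see [6]). Gionis and Terzi [5] prove that SEGMENTATION WITH MOVES is NP-hard in dimension at least two, where it contains hard clustering problems. Their one-dimensional hardness result concerns adjacent swaps. Their algorithms have no approximation guarantee, and they do not consider relaxed budgets.

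The closest other work treats a special case. If $k$ is the number of distinct values and the error must be zero, minimizing the number of moves is *convex recoloring* of a string. Moran and Snir showed that this is NP-hard [12]. They also gave a 2-approximation that charges each color a separate penalty [11], and our algorithm uses their penalty. In their setting the clusters are given, whereas we must find them.

The complementary objective, *longest run subsequence*, is APX-hard even with at most two occurrences per symbol [3]; see [2] for recent algorithms. It follows that no finite error ratio is achievable with $(1+c)C$ moves, for some small constant $c>0$. We know of no stronger earlier bound on the budget in one dimension, and of no earlier approximation scheme for moves with unbounded $k$.

We borrow several other tools: the quadrangle inequality for clustering costs (see [6]), degree reduction by expanders [13], and the shifting technique [7]. The pattern $abab$ is common in reductions for strings, for example in [2]. We obtain the factor two by comparing overlapping costs with disjoint ones, as Gandhi and Kortsarz [4] do for the number of edges touched by a vertex set.

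## 3 Problem formulation

Let $T=(t_1,\dots,t_n)$ be a sequence of rationals, and let $p\in\{1,2\}$. We identify each point with its position in $T$. For a set $A$ of points, let
$$\operatorname{cost}(A)=\min_{c\in\mathbb R}\sum_{x\in A}|t_x-c|^p .$$
We call $c$ a *representative* of $A$. The cost of a partition $P$ is the sum of the costs of its $|P|$ clusters. It is the $p$-th power of the error $E_p$ of [5].

A *move* removes one point and reinserts it anywhere. Let $\operatorname{mv}(P)$ be the least number of moves that make every cluster of $P$ contiguous.

**PROBLEM 1. (SEGMENTATION WITH MOVES)** *Given $T$ and integers $1\le k\le n$ and $0\le C\le n$, minimize $\operatorname{cost}(P)$ subject to $|P|\le k$ and $\operatorname{mv}(P)\le C$.*

We denote the minimum by $\mathrm{OPT}$. Splitting a segment never increases the cost, so requiring exactly $k$ segments gives the same value.

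**LEMMA 3.1.** *The number $\operatorname{mv}(P)$ is the least size of a set whose deletion leaves every cluster contiguous. Moreover, as in [11], if each cluster $A_i$ is given an arbitrary interval $I_i$ of positions, then*
$$\operatorname{mv}(P)\le\sum_i\bigl(|A_i\setminus I_i|+|I_i\setminus A_i|\bigr).$$

*Proof.* Unmoved points keep their order, so the moved points form such a set. Conversely, given such a set $M$, choose an order with contiguous clusters that agrees with $T$ outside $M$. Move the points of $M$ to their places one at a time.

For the inequality, delete all points counted on the right. The surviving points of $I_i$ are then exactly the surviving points of $A_i$. □

*Example.* Let $T=(0,100,1,101)$. Joining $0$ with $1$ takes one move, and so does joining $100$ with $101$. Doing both still takes one move. This saving is the source of our lower bound. □

## 4 Problem complexity

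**THEOREM 4.1.** *Let $p\in\{1,2\}$ and $0<\varepsilon<1$. The Unique Games Theorem implies that, for some $\delta>0$, it is NP-hard to distinguish the following cases, given $T,k,C$ and a number $E$.*

- *YES: $\mathrm{OPT}\le E$.*
- *NO: every partition $P$ with $|P|\le(1+\delta)k$ and $\operatorname{mv}(P)\le(2-\varepsilon)C$ has cost greater than $(1+\delta)E$.*

*This holds even if the values are polynomially bounded integers and $E$ is the cost of their optimal $k$-clustering with unlimited moves.*

### 4.1 Unique games

A *unique game* consists of a multigraph without loops, a label set $[Q]$, and a permutation $\pi_e$ of $[Q]$ for each oriented edge $e=uv$. A labeling satisfies $e$ if $\ell_v=\pi_e(\ell_u)$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

The Unique Games Theorem was conjectured by Khot [9] and proved in [14, Theorem 1.1]. It states that for every $\zeta\in(0,1/2)$ there is a $Q$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. We need the following standard refinement.

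**LEMMA 4.1.** *The graph may be assumed to be $\Delta$-regular, where $\Delta$ depends only on $\zeta$.*

*Proof.* For some $r=r(\zeta)$, one can efficiently construct $r$-regular multigraphs of every order whose normalized second singular value is at most $\zeta$ (see [8]). Replace a vertex $v$ of degree $D$ by $D$ copies. Identify both its copies and its incident edges with the nodes of such an expander. Through its neighbors, each incident edge then receives a list of $r$ copies. Replace $e=uv$ by $r^2$ edges between its two lists, all carrying $\pi_e$. The new graph is $r^2$-regular, and the value has not decreased.

Now label the copies arbitrarily. Let $q_v$ be the distribution of labels on all copies of $v$, and $q_{v,e}$ the distribution on the list of $e$. Applying the spectral bound to the indicator of each label shows that $\|q_{v,e}-q_v\|_2^2$ has average at most $\zeta^2$ over the edges at $v$. The satisfied fraction is therefore
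$$\mathbb E_e\langle\pi_eq_{u,e},q_{v,e}\rangle\le \mathbb E_e\langle\pi_eq_u,q_v\rangle+2\zeta .$$
The expectation on the right is at most the original value. Starting with $\zeta/3$ proves the lemma. □

### 4.2 A row with two optimal partitions

In this subsection and the next we ignore the order of the sequence and allow weighted points. For a price $\lambda>0$, call a partition *$\lambda$-optimal* if it minimizes
$$\Phi(P)=\operatorname{cost}(P)+\lambda|P|.$$
We use two facts repeatedly.

- **Stability.** There are finitely many partitions, and $\Phi$ is continuous in the values, the weights and $\lambda$. After a small enough change of these, every optimal partition is one that was optimal before.
- **Nearest representatives.** Suppose the weights are positive, and fix optimal representatives for an optimal partition. They are distinct, since otherwise two clusters could be merged. Every point is assigned to a nearest one. If the values are distinct, the clusters are therefore intervals of the sorted order.

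We also need the quadrangle inequality, with a condition for strictness.

**LEMMA 4.2.** *Let $X,Y,Z$ be nonempty sets of positively weighted points, with $X$ strictly left of $Y$ and $Y$ strictly left of $Z$. Then*
$$\operatorname{cost}(X\cup Y\cup Z)+\operatorname{cost}(Y)\ge\operatorname{cost}(X\cup Y)+\operatorname{cost}(Y\cup Z).$$
*The inequality is strict if $p=2$, or if $Y$ and $X\cup Y\cup Z$ have optimal representatives $y\ne c$.*

*Proof.* Take optimal representatives $y$ and $c$ of these two sets. By symmetry assume $y\le c$. Represent $X\cup Y$ by $y$ and $Y\cup Z$ by $c$. Compared with the left side, the only change is that $X$ uses $y$ instead of $c$. This is no more expensive, and is cheaper if $y<c$. For $p=2$ there is a further gain, because $y$ is not the mean of $X\cup Y$. □

Fix an odd integer $W\ge3$. A *body* (b) consists of $W$ unit-weight points with equal spacing $\sigma$. A *carrier* (c) is a single unit-weight point. We call both *masses*.

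A *row* consists of $4\Delta$ masses, arranged from left to right as $\Delta$ repetitions of c b b c. The gap between consecutive masses depends only on their unordered pair of types. A row has two distinguished partitions, shown here for $\Delta=2$:

```
off   (c  b)(b  c)(c  b)(b  c)
on    (c)(b  b)(c  c)(b  b)(c)
```

The partition *off* has $2\Delta$ clusters, and *on* has $2\Delta+1$.

**LEMMA 4.3.** *There are positive rational values of $\sigma$, of the gaps, and of a price $\lambda_0$, for which the $\lambda_0$-optimal partitions of the row are exactly off and on.*

*Proof.* The *merge cost* of consecutive masses $X,Y$ is $\operatorname{cost}(X\cup Y)-\operatorname{cost}(X)-\operatorname{cost}(Y)$. It is continuous, strictly increasing and unbounded in their gap. It vanishes when both $\sigma$ and the gap are zero. For small $\sigma\ge0$ we can thus choose the gaps, continuously in $\sigma$, so that every merge cost is $1$. Take $\lambda=1$.

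*Bodies are not split.* First let $\sigma=0$. The carrier–body gap is then $1$ for $p=1$ and $\sqrt{(W+1)/W}$ for $p=2$. Suppose that an optimal partition splits a body. The body then has a nearest representative on each side, at the same distance $\rho>0$. Giving the body its own cluster changes $\Phi$ by at most $1-W\rho^p$, so $\rho<1$.

Consider the cluster whose representative is on the side of the adjacent carrier. Transfer its share of the body to the other cluster. With the same representatives, the cost is unchanged. By optimality, the first cluster is still nonempty and its representative is still optimal for it. But all its remaining points lie on the carrier's side, at distance at least $1$ from the body. The representative is outside their convex hull, a contradiction.

By stability, fix a rational $\sigma>0$ for which optimal partitions still split no body. Their clusters are unions of consecutive masses.

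*Optimal partitions are matchings.* Build a cluster of $j$ masses from left to right. Applying Lemma 4.2 with $Y$ the most recently added mass shows that its cost exceeds the sum of the costs of its masses by at least $j-1$.

For $j\ge3$ the excess is strictly larger. This is immediate for $p=2$. For $p=1$, the first three masses are c c b or c b b, up to reflection. In the first case their median lies in the body. In the second it is an extreme point of the middle body. In both cases it differs from the median of the middle mass.

Hence the optimal partitions are exactly the matchings of consecutive masses, with unmatched masses left as clusters of their own.

*Only two matchings survive.* Widen the carrier–body gap until its merge cost is $1+\theta$, and set $\lambda=1+2\Delta\theta$. For small $\theta>0$, only matchings can be optimal. Consider a matching with $i$ pairs, of which $i'$ are carrier–body pairs. Relative to the empty matching, its value is $\theta(i'-2\Delta i)$.

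The only matching with $i=2\Delta$ is *off*, with value $-2\Delta(2\Delta-1)\theta$. Every other matching has at least this value. Equality requires $i=2\Delta-1$ and $i'=0$, which is *on*.

Finally, perturb the gaps to nearby rationals and put $\lambda_0=\operatorname{cost}(\mathit{off})-\operatorname{cost}(\mathit{on})$. The two partitions remain tied, and stability excludes all others. □

### 4.3 The selector

We use one row for each label, and force some row to be *on*. To do so, we add very light points, one more than there are clusters when all rows are *off*.

**LEMMA 4.4.** *For all positive integers $Q,\Delta$ and odd $W\ge3$, there are a finite multiset $G$ of integers, a price $\lambda>0$, positive integers $K,w$, and disjoint $w$-element sets $L_{\ell,j},R_{\ell,j}\subseteq G$ for $\ell\in[Q]$ and $j\in[\Delta]$, again called bodies, such that:*

1. *At most $5\Delta Qw/W$ points lie outside the bodies.*
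2. *For each $\ell$ there is a $\lambda$-optimal partition $P_\ell$ with $K$ clusters that splits no body. In it, two bodies share a cluster only if they are $L_{\ell,j}$ and $R_{\ell,j}$ for some $j$.*
3. *Every $\lambda$-optimal partition selects some $\ell$, meaning that for every $j$ the set $L_{\ell,j}\cup R_{\ell,j}$ lies within one cluster.*

*Proof.* Place $Q$ copies of the row at equal rational distances, so far apart that no $\lambda_0$-optimal partition has a cluster meeting two rows. The optimal partitions then choose *on* or *off* independently in each row. Let $L_{\ell,j},R_{\ell,j}$ be the bodies in the $j$-th repetition of row $\ell$.

When all rows are *off* there are $2\Delta Q$ clusters. Put a *token* of weight $\omega$ at the midpoint of the gap between each two consecutive clusters. These two clusters are mirror images about the token. Add one token at each far end, at half the distance between rows. There are now $2\Delta Q+1$ tokens. Each row contains $2\Delta-1$ *inner* tokens, and the other $Q+1$ are *outer*.

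By symmetry, adding a token alone to either adjacent *off* cluster increases the cost by the same amount. We define four quantities.

- Let $s$ be the sum of these increases over the inner tokens of one row.
- Let $a$ be this increase for an outer token.
- Let $b$ be the increase when an outer token instead joins only the adjacent carrier. Lemma 4.2 gives $b\le a$.
- Let $\mu$ be the least surcharge, beyond the two separate increases, for adding both adjacent tokens to one *off* cluster.

An *off* cluster has $W+1$ distinct points, an even number, so it has more than one median. Lemma 4.2 therefore gives $\mu>0$ for both values of $p$. Set
$$\lambda=\lambda_0+s+2(a-b)+\mu/2 .$$

As $\omega\to0$ we have $\lambda\to\lambda_0$. By stability, choose $\omega=1/r$, with $r$ an integer, so small that every optimal partition makes each row *on* or *off* and has no cluster consisting only of tokens. Its clusters are intervals. Let $S$ be its set of *on* rows, and let
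$$\Phi_0=Q\operatorname{cost}(\mathit{off})+2\Delta Q\lambda+Qs+(Q+1)a .$$

Turning a row *on* adds one cluster and lowers its cost without tokens by $\lambda_0$. Its inner tokens then lie at the centers of symmetry of their clusters, which saves $s$. At most $2|S|$ outer tokens pay $b$ instead of $a$. Finally, if $S$ is empty, some cluster receives two tokens. Thus
$$\Phi\ge\Phi_0+|S|\bigl(\lambda-\lambda_0-s-2(a-b)\bigr)+\mu\,\mathbf 1_{S=\emptyset}
=\Phi_0+\frac{\mu|S|}{2}+\mu\,\mathbf 1_{S=\emptyset}.$$

For every $\ell$, the value $\Phi_0+\mu/2$ is attained with $S=\{\ell\}$. Indeed, let each token outside row $\ell$ join the adjacent cluster in the direction of that row. No cluster receives two tokens, and two tokens pay $b$. Call this partition $P_\ell$; it has $K=2\Delta Q+1$ clusters. All the $P_\ell$ are optimal, and every optimal partition has $|S|=1$.

It remains to remove the weights. Replace each token by one point and every other point by $r$ copies. Scale the values to integers, and scale $\lambda$ accordingly. Then $w=rW$, and property 1 holds.

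An optimal partition might now divide the copies of a point between two nearest representatives. Gathering the copies of each point into any one cluster that holds some of them gives an optimal partition of the weighted set. Hence the $P_\ell$ remain optimal. If the copies of a body point were divided, one of its two gatherings would split the body, which is impossible. So property 3 also carries over. □

### 4.4 The reduction

*Proof of Theorem 4.1.* Let $\zeta=\varepsilon/10$. Take a game from Lemma 4.1 with $N$ vertices and $m=\Delta N/2$ edges. Apply Lemma 4.4 with an odd $W\ge10Q/\zeta$. Let $\Phi^*$ be the minimum of $\Phi$ on $G$, and $\Phi^*+\kappa$ its next smallest value. The selector and these numbers are constants depending only on $\varepsilon$ and $p$.

Give every vertex $v$ an integer translate $G^v$ of $G$. Space the translates $O(N)$ apart, far enough that a cluster meeting two of them costs more than $2N\Phi^*$.

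Number the edges at each vertex from $1$ to $\Delta$. Suppose $e=uv$ has number $i$ at $u$ and number $j$ at $v$. For every label $\ell$, write four bodies consecutively, forming the *quadruple* $(e,\ell)$:
$$L^u_{\ell,i}\quad L^v_{\pi_e(\ell),j}\quad R^u_{\ell,i}\quad R^v_{\pi_e(\ell),j}.$$
Every body occurs in exactly one quadruple. The sequence $T$ lists all quadruples, followed by all remaining points. There are at most $5\Delta QNw/W\le\zeta mw$ remaining points. Set
$$k=NK,\qquad E=N\Phi^*-\lambda k,\qquad C=\lfloor(1+2\zeta)mw\rfloor,\qquad \delta=\min\{1,\zeta\kappa/\Phi^*\}.$$
Every partition of $T$ has $\Phi\ge N\Phi^*$, with equality if each translate uses some $P_\ell$. So $E$ is the optimal $k$-clustering cost.

*Completeness.* Suppose a labeling satisfies at least $(1-\zeta)m$ edges. Partition each $G^v$ by $P_{\ell_v}$, which gives $k$ clusters and cost $E$.

Delete all points outside the bodies. In a quadruple whose two $u$-bodies share a cluster, delete the second of the four bodies. If only its $v$-bodies share a cluster, delete the third. Every cluster is now contiguous.

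For an edge $e=uv$, only the quadruples $(e,\ell_u)$ and $(e,\pi_e^{-1}(\ell_v))$ lose a body. They coincide when $e$ is satisfied. We have deleted at most $(1+\zeta)mw+\zeta mw$ points, so $\mathrm{OPT}\le E$ by Lemma 3.1.

*Soundness.* Suppose the game has value at most $\zeta$. Let $P$ have at most $(1+\delta)k$ clusters and cost at most $(1+\delta)E$. Then $\Phi(P)\le(1+\delta)N\Phi^*$, so no cluster meets two translates. Moreover, $P$ is $\lambda$-optimal on all but at most $\delta N\Phi^*/\kappa\le\zeta N$ translates.

Call a vertex *good* if $P$ is optimal on its translate, and give it a label that $P$ selects there. Label the other vertices arbitrarily; they touch at most $2\zeta m$ edges. At least $(1-3\zeta)m$ edges are therefore unsatisfied and have two good ends.

For such an edge, the quadruples $(e,\ell_u)$ and $(e,\pi_e^{-1}(\ell_v))$ are different. Each contains two bodies of one cluster with a body from another translate between them. To make that cluster contiguous, one of these three bodies must be deleted entirely. By Lemma 3.1,
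$$\operatorname{mv}(P)\ge2(1-3\zeta)mw>(2-\varepsilon)C. \qquad\square$$

The reduction also gives a bound that is independent of [14].

**COROLLARY 4.1.** *Without the Unique Games Theorem, Theorem 4.1 holds with $4/3-\varepsilon$ in place of $2-\varepsilon$.*

*Proof.* By the 2-to-2 Games Theorem, completed in [10], for every small $\zeta>0$ there is a $Q$ for which it is NP-hard to distinguish unique games of value at least $1/2-\zeta$ from those of value at most $\zeta$. Repeat the proof with $C=\lfloor(3/2+2\zeta)mw\rfloor$. □

## 5 Algorithms

We now show that the constant two cannot be raised.

**THEOREM 5.1.** *For one-dimensional data, $p\in\{1,2\}$ and $0<\varepsilon\le1$, a deterministic algorithm finds a partition $P$ with*
$$|P|\le k,\qquad \operatorname{mv}(P)\le(2+\varepsilon)C,\qquad \operatorname{cost}(P)\le(1+\varepsilon)\,\mathrm{OPT},$$
*together with the moves. It uses $(n/\varepsilon)^{O(1/\varepsilon^2)}$ arithmetic operations.*

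Let $\eta=1/\lceil13/\varepsilon\rceil$ and $h=\eta^{-2}$. We take representatives from the set
$$\Gamma=\{t_x+i\eta(t_y-t_x):x,y\in[n],\ i=0,1,\dots,1/\eta\}.$$

**LEMMA 5.1.** *Restricting representatives to $\Gamma$ multiplies the cost of a cluster by at most $1+\eta$.*

*Proof.* For $p=1$ some data value is a median. For $p=2$, we may assume that the mean $c$ lies strictly between consecutive values $a<b$ of the cluster. Averaging $(t_x-a)(t_x-b)\ge0$ over the cluster shows that its variance is at least $(c-a)(b-c)$.

The distance from $c$ to $\Gamma$ is at most $\min\{c-a,b-c\}$, and also at most $\eta\max\{c-a,b-c\}$. Its square is therefore at most $\eta$ times the variance. □

### 5.1 The ANCHOR&SEGMENT algorithm

A dynamic program that scans the sequence cannot remember all the representatives to which a point might be moved. Ours remembers a constant number of them and ignores the error of a limited number of moved points.

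A *block* $B$ is a nonempty set consisting of all points with values in some interval. A *guess* consists of between $1$ and $4h+6$ *anchors* from $\Gamma$, and a *quota* $q_Z\in\{0,\dots,n\}$ for each *zone* $Z$. A zone is the open interval between two consecutive anchors.

A *plan* for $B$ and a guess has $j\le k$ pairwise disjoint, possibly empty, intervals $I_1,\dots,I_j$ of positions. They have representatives $c_1,\dots,c_j\in\Gamma$, which must include all the anchors. The plan gives each $x\in B$ one of three statuses.

- A *kept* point must lie in some $I_i$, and is charged $|t_x-c_i|^p$.
- An *anchored* point is charged the $p$-th power of its distance to the nearest anchor.
- A *free* point is charged nothing. Its value must lie in a zone, and zone $Z$ may hold at most $q_Z$ free points.

The *penalty* of the plan is the number of points of $B$ that are not kept, plus the number of positions in $\bigcup_i I_i$ that are not kept points of $B$.

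To *realize* a plan, assign each kept point to its interval's representative and every other point of $B$ to a nearest $c_i$. The resulting clusters $A_i$ have $\sum_i(|A_i\setminus I_i|+|I_i\setminus A_i|)$ at most the penalty.

**Algorithm 1** The ANCHOR&SEGMENT algorithm.

1. For every block, guess, number of intervals and value of the penalty, find a plan of least total charge, if one exists. Realize it and record its true cost.
2. Partition the points into blocks and choose one recorded plan for each. Minimize the total true cost, subject to at most $k$ intervals in total and total penalty at most $2(1+\eta)C$.

Step 1 is a dynamic program over positions. Its state consists of the current representative (or none), the number of intervals used, the set of anchors used, the number of free points in each zone, and the penalty. Between positions it may close an interval, open one, or insert an empty one.

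Step 2 is a dynamic program over the sorted values, with two counters. There are $O(n^2)$ blocks and $(n/\eta)^{O(h)}$ guesses and states, which gives the stated running time. Lemma 3.1 supplies at most $(2+\varepsilon)C$ moves. It remains to show that step 2 has a feasible choice of small cost.

### 5.2 Analysis

Take an optimal partition with representatives from $\Gamma$. Let $c(x)$ be the representative of $x$, so that
$$E^*=\sum_x|t_x-c(x)|^p\le(1+\eta)\,\mathrm{OPT}.$$
Let $M$ be a deletion set from Lemma 3.1, with $|M|\le C$. For each cluster $A_i$, let $I_i$ be the smallest interval of positions containing $A_i\setminus M$. These intervals are disjoint.

Let $\gamma_1<\gamma_2<\cdots$ be the distinct representatives. *Gap* $g$ is the interval $(\gamma_g,\gamma_{g+1}]$, and $b_g$ is its midpoint. A point $y$ *crosses* $g$ if exactly one of $t_y$ and $c(y)$ exceeds $b_g$. Let $N_g$ be the number of points crossing $g$, and $m_g$ the number of points of $M$ with value in $g$.

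**LEMMA 5.2.** *The points can be partitioned into blocks, each with a guess and a plan, so that:*

1. *In total, the plans use at most $k$ intervals, have penalty at most $2(1+\eta)C$, and have charge at most $E^*$.*
2. *All anchors are among the $\gamma_g$, and the zones of all blocks are disjoint. A block contains every point whose value lies in one of its zones.*
3. *For every zone $Z$ and every gap $g$ meeting it, $q_Z\le\eta N_g$.*

*Proof.* Scan the gaps from left to right, grouping them into runs. Close the current run as soon as its gaps satisfy $\sum m_g>\eta\min N_g$. The last run may stay open. In each closed run, *mark* the last gap and one *cheapest* gap, that is, one minimizing $N_g$.

The chosen cheapest gaps have $\sum N_g\le C/\eta$. Number the closed runs consecutively. For some residue modulo $h$, the cheapest gaps of the runs with that residue have $\sum N_g\le C/(\eta h)=\eta C$. Call these gaps *cuts*.

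Divide the value axis into ranges at the midpoints of the cuts, giving each midpoint to the range on its left. The ranges that contain points define the blocks. The anchors of a range are its smallest and largest representatives, and both ends of every marked gap between them. A range meets at most $h+1$ closed runs, so it has at most $4h+6$ anchors.

Each zone spans either one marked gap or a sequence of unmarked gaps. In the first case set $q_Z=0$. In the second set $q_Z=\sum m_g$, summing over its gaps. These gaps lie in a prefix of one run that had not yet caused the run to close. This gives property 3, and property 2 holds by construction.

The plan for a block uses the intervals and representatives of the clusters whose representatives lie in its range. We assign statuses as follows.

- A point that crosses a cut is anchored. Its value lies in the range and its old representative lies outside. Since ranges end at midpoints, the extreme anchor on that side is at least as close as the old representative.
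- Any other point outside $M$ is kept.
- Any other point of $M$ is free if its value lies in a zone of unmarked gaps, and is anchored otherwise. In the latter case some anchor is nearest to it among the representatives of its range, which include $c(x)$.

The quotas are respected, and no point is charged more than $|t_x-c(x)|^p$. At most $(1+\eta)C$ points are not kept. Each contributes once to the penalty for not being kept, and at most once for lying in an interval. Kept points contribute nothing. □

We finish by bounding the error of the free points. The idea is that every gap of a zone is crossed by far more points than any plan may declare free there.

*Proof of Theorem 5.1.* For each plan of Lemma 5.2, take the recorded plan with the same block, guess, number of intervals and penalty. These form a feasible choice in step 2, and their total charge is at most $E^*$. On realization, kept and anchored points cost no more than their charges.

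Fix one of these recorded plans, with set of representatives $F$, and a zone $Z=(a,a')$ with $q_Z>0$. For each point $y$ of $T$, define:

- $t'_y$, the point of $[a,a']$ nearest to $t_y$;
- $\ell_Z(y)$, the length of the part of $Z$ lying between $t_y$ and $c(y)$;
- $f_Z(y)$, the charge of $y$ in the recorded plan if $t_y\in Z$, and zero otherwise.

Unless $y$ is a free point of $Z$, we have $\operatorname{dist}(t'_y,F)^p\le f_Z(y)$. Indeed, either $t'_y$ is an anchor, or $y$ is a kept or anchored point of this block with $t'_y=t_y$.

Let $x$ be a free point of $Z$, with value in gap $g$. At least $N_g-q_Z\ge q_Z/(2\eta)$ points $y$ cross $g$ without being free points of $Z$. For such a $y$, the segment from $c(y)$ to $t_y$ covers one half of gap $g$ and continues from $b_g$ to $t'_y$. Hence
$$|t_x-t'_y|\le\tfrac12(\gamma_{g+1}-\gamma_g)+|b_g-t'_y|\le\ell_Z(y),$$
and so $\operatorname{dist}(t_x,F)^p\le2\bigl(\ell_Z(y)^p+f_Z(y)\bigr)$.

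Average over these $y$, and then sum over the at most $q_Z$ free points of $Z$. Their total error is at most
$$4\eta\sum_{y}\bigl(\ell_Z(y)^p+f_Z(y)\bigr).$$
The zones of all blocks are disjoint. Therefore $\sum_Z\ell_Z(y)^p\le|t_y-c(y)|^p$ for each $y$, and $\sum_Z\sum_yf_Z(y)\le E^*$. All free points together thus have error at most $8\eta E^*$.

The partition returned has cost at most
$$(1+8\eta)(1+\eta)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.\qquad\square$$

## 6 Conclusions

On the line, SEGMENTATION WITH MOVES has an approximation scheme when the budget is multiplied by any constant above two. Given the Unique Games Theorem and P ≠ NP, it has none for any constant below two.

Three questions remain. We do not settle the case of exactly $2C$ moves. Our $\delta$ depends on $\varepsilon$, so a larger constant error ratio may be attainable with fewer than $2C$ moves. Finally, the lower bound holds in every dimension, but the algorithm uses the order of the real line, and we do not know whether the threshold is still two in the plane.
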